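# A SHORT PROOF OF A CORRECTED OPTIMALITY THEOREM FOR WEIGHT-RELAXED MODEL AVERAGING IN GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ando and Li [*Ann. Statist.* **45** (2017) 2654–2679] states that leave-one-out cross-validation selects asymptotically optimal weights in $[0,1]^M$ for averaging $M$ generalized linear models. We give two counterexamples to the theorem as printed, and a short proof of a corrected version. The correction requires the pseudo-true and, with probability tending to one, the fitted natural parameters to lie in an interval of controlled curvature. It also computes the risk on that event. The original growth rates are retained, and fourth moments suffice. When the curvature bounds hold on the whole line, as in the Gaussian family, we recover the published statement unchanged. For logistic models of dimension at most $p$, the added condition follows from the other assumptions when $Mp^{3/2}=o(n)$.

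*MSC2020 subject classifications.* Primary 62J12; secondary 62F12.

*Key words and phrases.* Asymptotic optimality, cross-validation, model averaging, model misspecification, strong convexity.

## 1. Introduction.

Model averaging predicts with a weighted combination of fitted models. A rule for choosing the weights is called asymptotically optimal if its loss, divided by the smallest loss over all allowed weights, tends to one in probability. This criterion was studied for model selection by Li (1987), and for least squares averaging by Hansen (2007), Wan, Zhang and Zou (2010) and Hansen and Racine (2012). Ando and Li (2014) dropped the requirement that the weights sum to one. Ando and Li (2017), hereafter AL, carried this approach over to misspecified generalized linear models whose number and dimensions both diverge.

The main result of AL is their Theorem 2. Its proof rests on three limits that compare the cross-validation criterion, the loss and the risk uniformly in the weights, together with an expansion of the leave-one-out fits. The expansion and two of the limits are deferred to a supplement.

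A simpler proof of that theorem at its full stated strength is impossible, because the statement is false. Its assumptions allow a single leave-one-out fit to be arbitrarily poor. They also allow the risk to be dominated by an event of negligible probability. Section 4.2 shows that each defect alone can destroy optimality.

We therefore make two changes. Curvature is controlled on an interval containing the fitted values as well as the pseudo-true values, and the risk is computed on the event that the fits lie in this interval. With these changes we prove optimality under the growth rates of AL. The proof compares cross-validation with the loss at only two weight vectors, and compares the loss with the risk only up to a constant factor. Its tools are one inequality for strongly convex functions and the moments of linear and quadratic forms. Neither change is needed when the curvature bounds are global. For other families we verify the new condition under boundedness assumptions and a further growth restriction.

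The ingredients have a history. Rigollet (2012) used curvature bounds to obtain oracle inequalities for Kullback–Leibler aggregation of fixed predictors. Leave-one-out stability was derived from strong convexity by Bousquet and Elisseeff (2002). Deterministic expansions close to our Lemma 1, with applications to cross-validation, appear in Kuchibhotla (2018). Expanding in the weights and bounding the coefficients separately is familiar from Wan, Zhang and Zou (2010) and Ando and Li (2014). Peng (2025) derives optimality of least squares averaging from oracle inequalities under fourth moments.

Among related optimality results, Zhang et al. (2016) treat a penalized Kullback–Leibler criterion, and Yu, Zhang and Liang (2025) treat cross-validation with a general loss. Both use weights that sum to one and impose their growth conditions on the loss at the pseudo-true fits. Wan, Fang and Jiang (2025) and Yu, Li and Zhang (2026) give nonasymptotic bounds for other high-dimensional averaging procedures. We know of no earlier correction or shorter proof of the theorem of AL.

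Section 2 treats the pseudo-true parameter, and Section 3 describes the procedure. Section 4 contains the counterexamples, the corrected theorem and its proof. Section 5 concludes. Two auxiliary proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, and $e_i$ for the $i$th coordinate vector. Scalar functions act on vectors coordinatewise. The relation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on the family and the constants in the assumptions, and $a\asymp b$ means $a\lesssim b\lesssim a$. The designs and the response distributions may depend on $n$.

## 2. Working models and the pseudo-true parameter.

Fix a nondegenerate natural exponential family
$$
f(y\mid\theta)=\exp\{y\theta-b(\theta)+c(y)\},\qquad b(\theta)=\log\int e^{y\theta+c(y)}\,d\nu(y),
$$
and suppose that $\Theta=\{\theta:b(\theta)<\infty\}$ is open. Then $b$ is smooth and $b''>0$ on $\Theta$. The responses $y_1,\dots,y_n$ need not follow this family, but their means $\mu_i$ are assumed to lie in $b'(\Theta)$. Define $\eta_i$ by $b'(\eta_i)=\mu_i$, and put $\varepsilon=y-\mu$. The Kullback–Leibler loss of a vector $t$ of natural parameters is
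$$
\ell(t)=\sum_{i=1}^n\{b(t_i)-b(\eta_i)-\mu_i(t_i-\eta_i)\}. \tag{2.1}
$$

The following is Theorem 1 of AL with its corollary. It holds as published, by the classical compactness argument for exponential families [cf. Barndorff-Nielsen (1978)].

**THEOREM 1.** *Let $X$ have full column rank, and let $\mathcal B=\{\beta:X\beta\in\Theta^n\}$ be nonempty. Then $\ell(X\beta)$ has a unique minimizer on $\mathcal B$, which is the unique solution of $X^\top\{b'(X\beta)-\mu\}=0$.*

**PROOF.** By Fatou's lemma, $b$ is lower semicontinuous on $\mathbb R$, with value $+\infty$ off $\Theta$. The $i$th summand of (2.1) is convex, nonnegative and zero only at $\eta_i$, so it tends to infinity with $|t_i|$. Hence $\beta\mapsto\ell(X\beta)$ has compact sublevel sets and attains a finite minimum. The minimizer lies in the open convex set $\mathcal B$, where the function is smooth and strictly convex. □

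## 3. The model-averaging procedure.

### 3.1. *Fitting the candidate models.*

For $k=1,\dots,M$, model $k$ has an $n\times p_k$ design matrix $X_k$ with column space $V_k$. Let $P_k$ be the orthogonal projection onto $V_k$, and let $p=\max_kp_k$. Up to a constant, the negative log-likelihood is
$$
F(t)=\sum_{i=1}^n\{b(t_i)-y_it_i\}.
$$
We use four kinds of vectors in $\mathbb R^n$:

- the pseudo-true fit $\theta_k$, which minimizes $\ell$ over $V_k$;
- the maximum likelihood fit $\hat\eta_k$, which minimizes $F$ over $V_k$;
- the fit $\hat\eta_k^{(-i)}\in V_k$ obtained after deleting the $i$th summand of $F$;
- the vector $\tilde\eta_k$ of leave-one-out predictions, whose $i$th coordinate is that of $\hat\eta_k^{(-i)}$.

### 3.2. *Selecting the weights.*

For $w\in Q_n=[0,1]^M$, write $\hat\eta(w)=\sum_kw_k\hat\eta_k$. We use the same notation for any vectors indexed by $k$, such as $\theta(w)$ and $\tilde\eta(w)$. Cross-validation selects
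$$
\hat w\in\operatorname*{argmin}_{w\in Q_n}F(\tilde\eta(w)).
$$
The loss of $w$ is $L(w)=\ell(\hat\eta(w))$. Asymptotic optimality means that
$$
\frac{L(\hat w)}{\inf_{w\in Q_n}L(w)}\to1\quad\text{in probability}. \tag{3.1}
$$

## 4. Theoretical results.

### 4.1. *The published assumptions.*

Let $D_k=\operatorname{diag}\{b''(\theta_{ki})\}$, and define
$$
A_k=X_k(X_k^\top D_kX_k)^{-1}X_k^\top,\qquad H_k=D_k^{1/2}A_kD_k^{1/2},\qquad \zeta_n=\inf_{w\in Q_n}EL(w).
$$
Theorem 2 of AL asserts (3.1) under the following conditions, where $K\ge1$ is a fixed integer.

(R1) $\Theta$ is open and contains $0$. The $y_i$ are independent with $\mu_i\in b'(\Theta)$. Each $X_k$ is fixed and has full column rank.

(R2) Uniformly in $n,i,k$ and $w\in Q_n$, the value $b''(\theta_i(w))$ is bounded away from zero, and the averages $n^{-1}\sum_ib''(\theta_i(w))$ and $n^{-1}\sum_ib'''(\theta_{ki})$ are bounded.

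(A1) $E\varepsilon_i^{4K}$ is uniformly bounded.

(A2) $\max_i(H_k)_{ii}\le\Gamma p_k/n$ for all $k$ and some constant $\Gamma$.

(A3) $M^{4K+2}n^K/\zeta_n^{2K}\to0$.

(A4) $\|\mu\|^2\asymp n$.

(A5) $p=O(M^{1+1/K}n^{1/2})$.

Our proofs use only the upper bound in (A4).

### 4.2. *Two counterexamples and a correction.*

Both examples use the Poisson working family $b(\theta)=e^\theta$ with $M=1$. The responses are positive, every fit exists, and all risks are finite.

**EXAMPLE 1** (An unstable leave-one-out fit). Let $n=m^2$ with $m$ even, and let $\delta=e^{-n}$. Divide the observations into $m$ groups of size $m$, and take the group indicators as predictors. In the first group, let $\mu_1=m-(m-1)\delta$ and let the other means be $\delta$. In every other group, half of the means are $1$ and half are $3$. Take any independent centered errors with $|\varepsilon_i|\le\delta/2$.

Each fitted value is the logarithm of a group average. Thus the pseudo-true fit is $0$ on the first group and $\log2$ elsewhere, $p=n^{1/2}$, every leverage is $p/n$, and $\|\mu\|^2/n\to6$. The first group contributes $O(m\log m)$ to the loss. Hence, uniformly in $w$ and in the errors,
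$$
L(w)/n\to\lambda(w)=2^w-2-2w\log2+\tfrac32\log3 .
$$
The function $\lambda$ is positive and decreasing on $[0,1]$. So $\zeta_n\asymp n$, and all the conditions of Section 4.1 hold for every $K$.

The leave-one-out prediction for the first observation is $-n+O(1)$, while all the others are bounded. The convex function $F(\tilde\eta(w))$ therefore has derivative
$$
\sum_i(1-y_i)\tilde\eta_{1i}=n^{3/2}+O(n)
$$
at $w=0$. It follows that $\hat w=0$ for large $n$, and the ratio in (3.1) converges to $\lambda(0)/\lambda(1)\approx2.48$.

**EXAMPLE 2** (A risk dominated by a rare event). Use only an intercept. Let the $y_i$ be independent and equal to $\delta$ or $4-\delta$ with equal probabilities, where $\delta=\exp(-2^n)$. Then
$$
L(w)=n\,d(w\log\bar y),\qquad d(t)=e^t-2-2(t-\log2).
$$
For $w\le1/4$, we always have $L(w)\ge n\,d(\tfrac12\log2)>n/10$. For $w\ge1/4$, the event that all responses equal $\delta$ gives $EL(w)\ge2^{-n}n(2^{n-1}-1)$. Thus $\zeta_n\ge n/10$ for $n\geq2$, and all the conditions of Section 4.1 again hold.

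Consider the event $\bar y\ge2+n^{-1/2}$, whose probability has a positive limit. On this event, $L$ vanishes exactly at $w^\circ=\log2/\log\bar y\in(0,1)$. Also, $\tilde\eta_{1i}=\log\bar y+O(1/n)$ uniformly in $i$. The derivative of $F(\tilde\eta(w))$ at $w^\circ$ is therefore $n(2-\bar y)\log\bar y+O(1)$, which is negative for large $n$. Hence $L(\hat w)>0=\inf_wL(w)$, and (3.1) fails.

*The corrected assumptions.* Fix an interval $J\subset\Theta$, either compact or equal to $\mathbb R$, such that
$$
0<\kappa\le b''\le C\quad\text{and}\quad|b'''|\le C\qquad\text{on }J. \tag{4.1}
$$
These bounds are automatic for compact $J$. Let $G_n$ be the event that all the fits exist uniquely and that $\hat\eta(w)$, $\tilde\eta(w)$ and $\hat\eta_k^{(-i)}$ lie in $J^n$ for all $w\in Q_n$, $k$ and $i$. We replace (R2) by

(R2\*) $\theta(w)\in J^n$ for all $w\in Q_n$, and $P(G_n)\to1$.

We also replace $\zeta_n$ by
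$$
\zeta_n^*=\inf_{w\in Q_n}E\{L(w)1_{G_n}\}.
$$

**REMARK 1.** Neither change suffices alone. In Example 1, discarding an event of vanishing probability does not alter the order of the risk. In Example 2, (R2\*) holds with $J=[0,\log4]$.

The need for both changes can also be seen in AL itself. The argument for their (4.13) uses bounds on $b''$ at the fitted values, although (R2) concerns only the pseudo-true values. In logistic regression with binary responses, the maximum likelihood fit fails to exist with positive probability, so $EL(w)$ is undefined for $w\neq0$.

### 4.3. *Optimality of the cross-validated weights.*

**THEOREM 2.** *Assume* (R1), (R2\*), (A2), (A4) *and $E\varepsilon_i^4\le B$ for a constant $B$. If*
$$
a_n:=M^2n^{1/2}+Mp=o(\zeta_n^*), \tag{4.2}
$$
*then* (3.1) *holds. In particular,* (3.1) *holds under* (R1), (R2\*) *and* (A1)–(A5)*, with $\zeta_n^*$ in place of $\zeta_n$.*

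The last assertion follows from the first. Indeed, (A5) gives $a_n\lesssim M^{2+1/K}n^{1/2}$, and (A3) says that this is $o(\zeta_n^*)$.

We use a standard localization device. Outside $J$, continue $b$ as a $C^2$ function by holding $b''$ at its value at the nearest endpoint. Then $\kappa\le b''\le C$ on $\mathbb R$, and $b''$ is Lipschitz. In the proofs, $F$ and the fits are computed with this continuation. This changes neither $\theta_k$ nor, on $G_n$, any fit or $\hat w$, because the score equations and the criterion involve only points of $J$. The numbers $\eta_i$ and the function $\ell$ keep their original definitions.

Put $h=p/n$ and $u_k=A_k\varepsilon$. Since $\kappa I\preceq D_k\preceq CI$, we have
$$
C^{-1}P_k\preceq A_k\preceq\kappa^{-1}P_k \tag{4.3}
$$
in the positive semidefinite order. The following deterministic lemma is proved in the Appendix.

**LEMMA 1.** *Assume* (R1), (A2), *$\|\mu\|^2\lesssim n$, $\theta(w)\in J^n$ for all $w\in Q_n$, and $h\to0$. For all large $n$ and every $y$, the fits computed with the continued $b$ exist uniquely and satisfy*

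(a) $\|\theta_k\|\lesssim n^{1/2}$ *and* $\|\hat\eta_k-\theta_k\|\lesssim\|P_k\varepsilon\|$;

(b) $\|\hat\eta_k-\theta_k-u_k\|^2\lesssim\sum_iu_{ki}^4$;

(c) $\|\hat\eta_k-\hat\eta_k^{(-i)}\|_\infty\lesssim h\,|y_i-b'(\hat\eta_{ki})|$.

We also need the simplest cases of the moment bounds of Whittle (1960). For a fixed vector $v$ and a fixed matrix $A$,
$$
E(v^\top\varepsilon)^4\le3B\|v\|^4,\qquad \operatorname{Var}(\varepsilon^\top A\varepsilon)\le2B\|A\|_F^2. \tag{4.4}
$$
Both follow by expansion, since a product of errors has mean zero whenever some index occurs exactly once.

**PROOF OF THEOREM 2.** By passing to subsequences, we may assume that either $\ell(0)/n\to\infty$ or $\ell(0)=O(n)$. In the first case $J$ is compact, since $J=\mathbb R$ would give $\ell(0)\le\|\mu-b'(0)\|^2/(2\kappa)\lesssim n$. Then $|\ell(t)-\ell(0)|\lesssim n$ on $J^n$, and (3.1) is immediate. So assume $\ell(0)=O(n)$. As $\zeta_n^*\le\ell(0)$, condition (4.2) gives $Mh\to0$, and Lemma 1 applies. On $G_n$, let $w^\circ$ minimize $L$.

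*Step 1: The excess loss is $O_p(a_n)$.* Put $N=n^{1/2}+\|\varepsilon\|$. Then $EN^2\lesssim n$ and
$$
\|\nabla F(t)\|=\|b'(t)-y\|\lesssim N+\|t\|.
$$
Lemma 1(a) gives $\|\hat\eta_k\|\lesssim N$, and then Lemma 1(c) gives $\|\tilde\eta_k-\hat\eta_k\|\lesssim hN$. Consequently,
$$
\|\tilde\eta(w)-\hat\eta(w)\|\lesssim MhN\lesssim N\qquad(w\in Q_n). \tag{4.5}
$$

Work on $G_n$. Because $0\in Q_n$, we have $F(\tilde\eta(\hat w))\le F(0)$ and $\ell(\hat\eta(w^\circ))\le\ell(0)$. On $J^n$, both $F(t)-F(0)$ and $\ell(t)-\ell(0)$ are at least $\kappa\|t\|^2/2-O(N)\|t\|$. Hence $\tilde\eta(\hat w)$ and $\hat\eta(w^\circ)$ have norm $O(N)$. By (4.5) and the gradient bound,
$$
|F(\hat\eta(w))-F(\tilde\eta(w))|\lesssim MhN^2\qquad\text{for }w\in\{\hat w,w^\circ\}.
$$
Now $\ell(t)=F(t)+\varepsilon^\top t+\text{constant}$ on $J^n$, and $F(\tilde\eta(\hat w))\le F(\tilde\eta(w^\circ))$. Therefore
$$
\begin{aligned}
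L(\hat w)-L(w^\circ)&\lesssim MhN^2+\sum_k|\varepsilon^\top\hat\eta_k|\\
&\lesssim MhN^2+\sum_k\bigl(|\varepsilon^\top\theta_k|+\|P_k\varepsilon\|^2\bigr),
\end{aligned} \tag{4.6}
$$
where the second line uses Lemma 1(a) and $\hat\eta_k-\theta_k\in V_k$. The last expression has expectation $O(Mp+Mn^{1/2})=O(a_n)$.

*Step 2: The smallest loss is at least of order $\zeta_n^*$.* Let $z_i$ be the point of $J$ nearest to $\eta_i$, and let $g=\nabla\ell(z)=b'(z)-\mu$. Since $0\in J$, the number $b'(z_i)$ lies between $b'(0)$ and $\mu_i$. Thus $\|z\|+\|g\|\lesssim n^{1/2}$. The vector $z$ minimizes $\ell$ on $J^n$, so the affine function $\alpha(t)=\ell(z)+g^\top(t-z)$ is nonnegative there. Taylor's formula gives
$$
\ell(t)\asymp\alpha(t)+\|t-z\|^2\qquad(t\in J^n).
$$

Put $\rho=\sum_k\|\hat\eta_k-\theta_k-u_k\|$, and define the nonnegative variables
$$
S(w)=\alpha(\theta(w))+\|\theta(w)+u(w)-z\|^2,\qquad W=\sum_k|g^\top u_k|+n^{1/2}\rho+\rho^2 .
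$$
Since $\|\hat\eta(w)-\theta(w)-u(w)\|\le\rho$, on $G_n$ we have, for every $w\in Q_n$,
$$
L(w)\lesssim S(w)+W\quad\text{and}\quad S(w)\lesssim L(w)+W. \tag{4.7}
$$
By (4.3) and (A2), $\|A_ke_i\|^2\lesssim(A_k)_{ii}\lesssim h$. Hence $Eu_{ki}^4\lesssim h^2$ by (4.4), and Lemma 1(b) yields
$$
E\rho^2\lesssim M^2nh^2. \tag{4.8}
$$
As $Mh\to0$, it follows that $EW\lesssim Mn^{1/2}+Mp\le a_n$.

Let $s(w)=ES(w)$. Expanding the square shows that, for every $w\in Q_n$,
$$
|S(w)-s(w)|\le Z:=2\sum_k|z^\top u_k|+\sum_{k,l}\bigl\{2|\theta_k^\top u_l|+|u_k^\top u_l-E(u_k^\top u_l)|\bigr\}.
$$
By (4.3), the norms $\|A_kz\|$, $\|A_l\theta_k\|$ and $\|A_kA_l\|_F$ are all $O(n^{1/2})$. So (4.4) gives $EZ\lesssim M^2n^{1/2}\le a_n$.

Multiply the first inequality of (4.7) by $1_{G_n}$ and take expectations. This gives the deterministic bound $\zeta_n^*\lesssim s(w)+a_n$ for every $w\in Q_n$. Evaluating it at $w^\circ$ and using the second inequality of (4.7), we obtain on $G_n$
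$$
\zeta_n^*\lesssim S(w^\circ)+Z+a_n\lesssim L(w^\circ)+W+Z+a_n .
$$
Here $W+Z+a_n=O_p(a_n)=o_p(\zeta_n^*)$. Thus $L(w^\circ)$ exceeds a fixed positive multiple of $\zeta_n^*$ with probability tending to one. Together with Step 1, this gives
$$
L(\hat w)/L(w^\circ)=1+O_p(a_n/\zeta_n^*)=1+o_p(1).\qquad\square
$$

**REMARK 2.** The proof uses none of the three uniform limits in AL, nor their leave-one-out expansion. The additive bound (4.6) already supplies the leading constant $1$ in (3.1). Step 2 can therefore lose any constant factor, and can replace the nonlinear loss by a quadratic polynomial in $w$. Uniformity in $w$ then follows by summing the fluctuations of its coefficients. This is also why the $4K$th moments and the factor $M^{1/K}$ are unnecessary.

**REMARK 3.** The only properties of $\zeta_n^*$ used are $\zeta_n^*\le\ell(0)$ and $\zeta_n^*\lesssim s(w)+a_n$. The quantity $\inf_w\ell(\theta(w))$, of the kind used by Zhang et al. (2016), has both properties. It may therefore replace $\zeta_n^*$ in Theorem 2.

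### 4.4. *Verifying the condition on the fits.*

With global curvature bounds, no correction is needed.

**COROLLARY 1.** *Suppose that* (4.1) *holds with $J=\mathbb R$, as it does for the Gaussian family. Then* (R1) *and* (A1)–(A5)*, with the original $\zeta_n$, imply* (3.1).

**PROOF.** Here $Mp=o(\zeta_n)$ and $\zeta_n\le\ell(0)\lesssim n$, so $h\to0$. By Lemma 1, $G_n$ is the whole sample space for large $n$. Thus (R2\*) holds and $\zeta_n^*=\zeta_n$. □

For other families, Lemma 1 gives sufficient conditions that do not refer to the estimators. The proof of the next result is in the Appendix. The rate $p^{3/2}/n$ is familiar from the theory of M-estimation [Portnoy (1985)].

**PROPOSITION 1.** *Assume* (R1), (A2) *and $E\varepsilon_i^4\le B$. Suppose that the $\mu_i$ are uniformly bounded and that all $\theta_i(w)$ lie in a fixed compact interval $J_0\subset\Theta$. If, for some $\gamma>0$,*
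$$
M=O(n^{1/4-\gamma})\quad\text{and}\quad Mp^{3/2}=o(n), \tag{4.9}
$$
*then* (R2\*) *holds for every compact interval $J\subset\Theta$ whose interior contains $J_0$.*

For the logistic family, $b''(\theta)\to0$ as $|\theta|\to\infty$, so the published condition (R2) already provides an interval $J_0$. Choose $J$ as in Proposition 1.

**COROLLARY 2.** *For the logistic family, assume* (R1), (R2) *and* (A1)–(A5)*, with $\zeta_n^*$ in place of $\zeta_n$. If $Mp^{3/2}=o(n)$, then* (3.1) *holds. This last condition is automatic if $p=O(n^{1/2})$ or if $M=o(n^{1/16})$.*

**PROOF.** The means lie in $(0,1)$, and $\zeta_n^*\le\ell(0)\le n\log2$. Hence (A3) gives $M=o(n^{K/(4K+2)})$, where the exponent is below $1/4$. Proposition 1 and Theorem 2 now apply. The same bound on $M$ gives $Mp^{3/2}=o(n)$ when $p=O(n^{1/2})$. Finally, (A5) gives $Mp^{3/2}\lesssim M^4n^{3/4}$, which is $o(n)$ when $M=o(n^{1/16})$. □

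**REMARK 4.** The restriction on $p$ cannot simply be deleted from Proposition 1. Take one Poisson working model with $n=m^4$ and indicators of $p=m^3$ groups of size $m$. Let $\mu_i=1$, and let $\varepsilon_i$ equal $2m$ or $-2m$ with probability $1/(2n)$ each, and zero otherwise. All the other hypotheses hold. With probability tending to $1/(2e)$, exactly one error is nonzero and it is negative. One group then has a negative total, and the maximum likelihood fit does not exist.

## 5. Conclusion.

The optimality theorem of AL fails under its published assumptions. It becomes true, at the published growth rates, once (R2) is replaced by (R2\*) and the risk is restricted to the event $G_n$. The proof needs only an additive bound on the excess loss and a constant-factor lower bound on the smallest loss.

One question is left open. For logistic models outside the range $Mp^{3/2}=o(n)$, Theorem 2 still applies whenever (R2\*) holds. We have not determined whether optimality can be proved in that range without this condition.

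## APPENDIX

**PROOF OF LEMMA 1.** By (4.3) and (A2), $\|P_ke_i\|^2=(P_k)_{ii}\lesssim h$. Since $t_i=(P_ke_i)^\top t$ for $t\in V_k$,
$$
\|t\|_\infty\lesssim h^{1/2}\|t\|\qquad(t\in V_k). \tag{A.1}
$$
For large $n$, the function $F$ thus remains strongly convex on $V_k$ after any one summand is deleted. So all the fits exist uniquely.

For $s,t\in V_k$, we have $\kappa\|s-t\|^2\le(s-t)^\top\{b'(s)-b'(t)\}$, and hence
$$
\kappa\|s-t\|\le\|P_k\{b'(s)-b'(t)\}\|. \tag{A.2}
$$
Each assertion follows from (A.2) and the score equations $P_kb'(\theta_k)=P_k\mu$ and $P_kb'(\hat\eta_k)=P_ky$.

(a) Apply (A.2) to the pairs $(\theta_k,0)$ and $(\hat\eta_k,\theta_k)$.

(b) Since $b''$ is Lipschitz, $b'(\theta_k+u_k)=b'(\theta_k)+D_ku_k+r$ with $|r_i|\lesssim u_{ki}^2$. Also $P_kD_ku_k=P_k\varepsilon$. Therefore $P_k\{b'(\theta_k+u_k)-b'(\hat\eta_k)\}=P_kr$, and (A.2) gives the claim.

(c) Let $t=\hat\eta_k^{(-i)}$. Subtracting its score equation from that of $\hat\eta_k$ gives
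$$
P_k\{b'(\hat\eta_k)-b'(t)\}=\{y_i-b'(t_i)\}P_ke_i .
$$
By (A.1) and (A.2),
$$
\|\hat\eta_k-t\|_\infty\lesssim h|y_i-b'(t_i)|\lesssim h|y_i-b'(\hat\eta_{ki})|+h\|\hat\eta_k-t\|_\infty .
$$
Since $h\to0$, the last term can be absorbed on the left. □

**PROOF OF PROPOSITION 1.** Compute the fits with $b$ continued outside $J$. From $Mp=M^{1/3}(Mp^{3/2})^{2/3}$ and (4.9),
$$
Mh=o(n^{-1/4-\gamma/3}),\qquad M^2h=o(n^{-4\gamma/3}). \tag{A.3}
$$
In particular, Lemma 1 and (4.8) apply. Neither of them uses $P(G_n)\to1$.

Let $\tau=n^{1/4}\log n$ and $\bar\varepsilon_j=\varepsilon_j1\{|\varepsilon_j|\le\tau\}$. Then
$$
P(\bar\varepsilon\ne\varepsilon)\le nB/\tau^4\to0,\qquad \|E\bar\varepsilon\|\le n^{1/2}B/\tau^3\to0.
$$
The rows of $A_k$ have norm $O(h^{1/2})$. Its entries are $O(h)$, because it is positive semidefinite with diagonal entries $O(h)$.

Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Chapter 2] states that independent centered variables $\xi_j$, with $|\xi_j|\le m$ and total variance at most $v$, satisfy
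$$
P\Bigl\{\Bigl|\sum_j\xi_j\Bigr|>(2vx)^{1/2}+mx\Bigr\}\le2e^{-x}\qquad(x>0).
$$
Apply it with $x=2\log n$ to all $Mn$ coordinates of the vectors $A_k(\bar\varepsilon-E\bar\varepsilon)$. A union bound gives
$$
\max_k\|u_k\|_\infty=O_p\{(h\log n)^{1/2}+h\tau\log n\}=o_p(1/M),
$$
where the last step uses (A.3). By (A.1) and (4.8),
$$
\sum_k\|\hat\eta_k-\theta_k\|_\infty\lesssim\sum_k\|u_k\|_\infty+h^{1/2}\rho=o_p(1)+O_p(Mp^{3/2}/n)=o_p(1).
$$
It follows that $\max_{k,i}|y_i-b'(\hat\eta_{ki})|=O_p(\tau)$. Lemma 1(c) and (A.3) then give
$$
\sum_k\max_i\|\hat\eta_k^{(-i)}-\hat\eta_k\|_\infty=O_p(Mh\tau)=o_p(1).
$$
Thus all coordinates of $\hat\eta(w)$, $\tilde\eta(w)$ and $\hat\eta_k^{(-i)}$ are uniformly within $o_p(1)$ of $J_0$. With probability tending to one, they all lie in $J$. On that event the fits solve the score equations of the original family, so they are its unique maximum likelihood fits, and $G_n$ occurs. □

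## REFERENCES

ANDO, T. and LI, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* **109** 254–265.

ANDO, T. and LI, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. *Ann. Statist.* **45** 2654–2679.

BARNDORFF-NIELSEN, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, Oxford.

BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

HANSEN, B. E. (2007). Least squares model averaging. *Econometrica* **75** 1175–1189.

HANSEN, B. E. and RACINE, J. S. (2012). Jackknife model averaging. *J. Econometrics* **167** 38–46.

KUCHIBHOTLA, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

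LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

PENG, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

PORTNOY, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large. II. Normal approximation. *Ann. Statist.* **13** 1403–1417.

RIGOLLET, P. (2012). Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* **40** 639–665.

WAN, A. T. K., ZHANG, X. and ZOU, G. (2010). Least squares model averaging by Mallows criterion. *J. Econometrics* **156** 277–283.

WAN, Z., FANG, F. and JIANG, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

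YU, D., LI, W. and ZHANG, X. (2026). Optimal model averaging for high-dimensional models and scaling law. arXiv:2612.20667.

YU, D., ZHANG, X. and LIANG, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. *J. Amer. Statist. Assoc.* DOI:10.1080/01621459.2025.2487215.

ZHANG, X., YU, D., ZOU, G. and LIANG, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *J. Amer. Statist. Assoc.* **111** 1775–1790.
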